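# The Price of Data Reuse in Byzantine-Robust Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with a coordinate-wise median or trimmed mean queries the same local datasets in every round. Its standard guarantees pay for this reuse with a polynomial factor in the dimension $d$. We ask whether Byzantine machines can actually exploit the reuse, and show that a single one can.

Consider $m$ machines with $n$ i.i.d. samples each, Byzantine fraction $\alpha$ and trimming fraction $\beta$. For least squares with equicorrelated Gaussian features, whose condition number $K$ exceeds a fixed polynomial in $m$, both algorithms break down at $n\asymp\alpha^2Kd/(\beta m)$, up to a factor $\log m$. Below this threshold, messages with one fixed sign pattern make them diverge exponentially, even from the optimum. With correlation $1/2$ and $m$ fixed, one Byzantine machine thus raises the required local sample size from $d$ to $d^2$. For general smooth losses with a strongly convex risk, we determine the worst-case error of median gradient descent up to constants. There, one Byzantine machine does the damage of $\kappa^2d/n$ machines, where $\kappa$ is the ratio of smoothness to strong convexity.

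## 1 Introduction

In distributed learning, a master machine updates a model using gradients reported by worker machines. If some workers are Byzantine and may report anything, the master cannot simply average. Two standard replacements, the coordinate-wise median and trimmed mean, were analyzed by Yin, Chen, Ramchandran and Bartlett (2018). In fixed dimension they attain the optimal rate $\alpha/\sqrt n+1/\sqrt{nm}$ up to logarithms, the median provided that $n\gtrsim m$.

Each worker keeps the same data throughout training, and the Byzantine machines may know these data. The iterates therefore depend on the samples in a way that the adversary partly controls. Yin et al. handle this with a union bound over a net of the parameter space. As a result, their theorem for the median requires $m\gtrsim d$. In regression, both of their bounds scale as $d/\sqrt{nm}$ and are informative only when $nm\gtrsim d^2$.

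One might expect this loss to be an artifact of the proof, particularly for Gaussian data and few Byzantine machines. We therefore ask:

> *Can Byzantine machines profit from the fact that the normal machines reuse their data, and by how much?*

### 1.1 Our Contributions

- **A threshold for Gaussian least squares.** Let $n^*=\alpha^2Kd/(\beta m)$. A linear-time attack makes both algorithms diverge when $d\le n\lesssim n^*/\log m$ (Theorem 1). No attack does so when $n\gtrsim n^*$ (Theorem 2). If either the Byzantine machines or the reuse is removed, $O(md)$ samples per machine suffice for every $K$ (Proposition 1).
- **The exact rate of median gradient descent.** For smooth losses with a $\lambda$-strongly convex risk and gradient variance $V^2$, the worst-case error for $m\le d\lesssim nm/\kappa^2$ is
$$\Theta\left(\frac{V}{\lambda\sqrt n}\Big(\alpha+\frac1{\sqrt m}+\frac1{\sqrt n}+\frac{\kappa^2d}{nm}\Big)\right).$$
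The factor $\sqrt d$ and the condition $m\gtrsim d$ disappear (Theorem 3). One Byzantine machine forces the last term, and drives the iterates to the boundary of the parameter space once $\kappa^2d\gtrsim nm$ (Theorem 4).
- **A remedy.** The last term vanishes if the rule averages at least $C\kappa^2d/n$ values in each coordinate, and this number is sharp.

Both attacks use the same feedback. Byzantine machines can move the aggregate only within the range where the normal machines disagree. They spend this small freedom on steering the model in a direction that overfits one group of normal machines one way and a second group the opposite way. The groups then disagree more, which enlarges the attacker's freedom in the next round.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|w\|_\Sigma^2=w^\top\Sigma w$, $\mathbf 1$ for the all-ones vector, and $\Phi$ for the standard normal distribution function. The letters $c,C$ denote positive absolute constants that may change between occurrences. In hypotheses, $c$ is sufficiently small and $C$ sufficiently large.

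## 2 Related Work

Chen, Su and Xu (2017), Su and Xu (2019) and Zhu et al. (2023) obtain better dependence on $d$ by changing the aggregation rule. We keep the rules of Yin et al. Our general upper bound borrows localization at the optimum from the first two papers. It borrows the normal approximation of medians from Minsker and Strawn (2017) and Yin et al.

Allouah et al. (2023) analyze robust gradient descent under a deterministic bound on gradient dissimilarity. They show that fast-growing dissimilarity lowers the breakdown point, using specially built heterogeneous losses. For i.i.d. data, their upper bound is of order $V/(\lambda\sqrt n)$ for the median, with no gain from $m$. Toso et al. (2026) study gradient heterogeneity in robust federated regression. Boudou et al. (2025) show through algorithmic stability that Byzantine failures harm generalization. Their Byzantine lower bound concerns another rule and corrupts at least a third of the machines.

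Known attacks exploit the spread already present among the normal gradients (El Mhamdi et al., 2018; Baruch et al., 2019; Xie et al., 2019). Closest to Theorem 1 is Hoang (2024), who proves that regression with geometric-median aggregation of single samples can be manipulated arbitrarily when $\alpha^2d\gtrsim1$. We work with $n\gg d$, where the natural spread is harmless and the attacker has to create a larger one. Attacks with a fixed *random* sign vector were studied empirically by Xie, Fang and Gong (2025).

Overfitting through repeated queries is the subject of adaptive data analysis (Dwork et al., 2015). The code-indexed loss in Theorem 4 follows an idea of Feldman (2016). The sensitivity of the median to small shifts of central observations goes back to Hampel (1974).

## 3 Problem Setup

There are $m\ge3$ worker machines. Of these, $B=\alpha m$ are Byzantine and $h=m-B$ are normal. Normal machine $i\in[h]$ holds $n$ i.i.d. samples $Z^{i,j}$ and has empirical risk $F_i(w)=\frac1n\sum_jf(w;Z^{i,j})$. The population risk $F(w)=\mathbb Ef(w;Z)$ is $L_F$-smooth and $\lambda$-strongly convex on $\mathbb R^d$. Its minimizer $w^*$ lies in a closed convex set $\mathcal W$.

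**Definition 1 (Robust gradient descent).** Fix an integer $b=\beta m$ with $B\le b<m/2$, and put $q=m-2b$. In round $t$, normal machine $i$ sends $\nabla F_i(w^t)$. In each coordinate, the master discards the $b$ largest and $b$ smallest values and averages the remaining $q$. With $g^t$ the resulting vector, it sets
$$w^{t+1}=\Pi_{\mathcal W}(w^t-\eta g^t),\qquad\eta=1/L_F .$$

This is Algorithm 1 of Yin et al. with their step size. The median is the case $q\in\{1,2\}$. An *attack* is any choice of Byzantine messages. As in their model, it may depend on all the data.

## 4 Least Squares with Gaussian Features

Let $f(w;x,y)=\frac12(y-x^\top w)^2$ and $\mathcal W=\mathbb R^d$. The label is $x^\top w^*$ plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$, and
$$x\sim N(0,\Sigma),\qquad\Sigma=I+\gamma^2\mathbf 1\mathbf 1^\top,\qquad0<\gamma\le1 .$$
Thus $\lambda=1$ and $L_F=K:=1+\gamma^2d$. Throughout this section we assume $K\ge Cm^8$, and we put
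$$n^*:=\frac{\alpha^2Kd}{\beta m}.$$

### 4.1 Divergence

**Theorem 1.** *Suppose that $B\ge1$, $d\le n\le c\,n^*/\log m$ and $w^0=w^*$. There is a vector $\varsigma\in\{\pm1\}^d$, computed before training from the normal machines' features in randomized linear time, with the following property. If the Byzantine machines send a sufficiently large multiple of $-\varsigma$ in every round, then with probability at least $0.9$,*
$$\|w^t-w^*\|\ge\frac{\sigma}{4\sqrt K}\Big(\big(1+\tfrac1K\big)^t-1\Big)\qquad\text{for all }t .$$

We prove Theorem 1 in Appendix B.2. If $\mathcal W$ is instead a ball around $w^*$, one constant message takes the iterates to its boundary, whatever the radius.

### 4.2 Guarantees

The threshold in Theorem 1 is correct up to the logarithm.

**Theorem 2.** *Suppose that $B\ge1$, $\alpha\le1/8$, $n\ge Cn^*$ and $w^0=w^*$. With probability at least $0.9$, we have $\|w^t-w^*\|_\Sigma\le C\sigma\sqrt{d/n}$ for every attack and every $t$.*

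The failure needs both the Byzantine machines and the reuse of data.

**Proposition 1.** *Let $w^0$ be arbitrary, and put $D_t=(1-\frac1{2K})^t\|w^0-w^*\|^2$.*

*(a) If $B=0$ and $n\ge Cmd$, then with probability at least $0.9$, $\|w^t-w^*\|^2\le D_t+C\sigma^2md/n$ for all $t$.*

*(b) If $\alpha\le1/8$, $n\ge Cd$, and the normal machines draw $n$ new samples in each round, then $\mathbb E\|w^t-w^*\|^2\le D_t+C\sigma^2d/n$ for every attack that does not see future samples.*

We prove Theorem 2 in Appendix B.3 and Proposition 1 in Appendix C.

As an example, take correlation $1/2$ (that is, $\gamma=1$) and one Byzantine machine. Then $n^*\asymp d^2/m^3$ for the median and $n^*\asymp d^2/m^2$ for the trimmed mean with $b=1$. In the range $md\ll n\ll n^*/\log m$, any one normal machine could estimate $w^*$ accurately by itself, yet robust gradient descent diverges.

## 5 General Strongly Convex Risks

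We now turn to losses that are smooth for every sample, and put $\kappa=L/\lambda$.

**Assumption 1 (Smoothness).** Every $f(\cdot;Z)$ is $L$-smooth, and $\mathcal W$ has diameter $D<\infty$.

**Assumption 2 (Moments at the optimum).** We have $\mathbb E\|\nabla f(w^*;Z)\|^2\le V^2$. Each coordinate $X$ of $\nabla f(w^*;Z)$ satisfies $\mathbb E|X|^3\le S(\mathbb EX^2)^{3/2}$.

Yin et al. impose the corresponding variance and skewness bounds on all of $\mathcal W$.

### 5.1 Guarantees for the Median and the Trimmed Mean

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\beta\ge\alpha+\epsilon$ for some $\epsilon>0$. The constants below depend only on $\epsilon$. Put $N=\kappa^2(m+d)/n$, and suppose that $N\le cm$ and $2\le p\le cm$. With probability at least*
$$1-e^{-p}-\big(2+\log_2^+(D\lambda\sqrt{nm}/V)\big)e^{-(m+d)},$$
*every attack and every $t$ satisfy*
$$\|w^t-w^*\|\le\Big(1-\frac{\lambda}{2L_F}\Big)^t\|w^0-w^*\|+\frac{CV}{\lambda\sqrt n}\Big(\alpha+\sqrt{\frac pm}+\frac S{\sqrt n}+\frac Nm\,\mathbb 1\{q<6400N\}\Big).$$

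We prove Theorem 3 in Appendix D. Reuse costs at most as much as $O(N)$ additional Byzantine machines, and this cost disappears when $q\gtrsim N$.

### 5.2 Lower Bound

**Theorem 4.** *Let $\kappa\ge C_0$ for a suitable absolute constant $C_0$. Let $n\ge C\kappa^2$, $d\ge C$ and $B\ge q$. For all $\lambda,V>0$ and $R\ge V/(\kappa\lambda)$, there is a problem satisfying Assumptions 1 and 2, with $S=2$, $L_F\le C\lambda$ and $\mathcal W$ the ball of radius $R$ around $w^*$, for which the following holds with probability at least $0.9$. Starting from $w^0=w^*$, some attack ensures that for all large $t$,*
$$\|w^t-w^*\|\ge\min\Big\{R,\ \frac{cV}{\lambda\sqrt n}\cdot\frac{\kappa^2d}{nm}\Big\}.$$
*If $\kappa^2d\ge Cnm$, it ensures $\|w^t-w^*\|=R$. For $\kappa=C_0$, every $f(\cdot;Z)$ is $\lambda/2$-strongly convex.*

For the median with $m$ odd, the condition $B\ge q$ asks for one Byzantine machine. In general, $q$ Byzantine machines exceed their nominal effect $q/m$ as soon as $q\ll\kappa^2d/n$. The cutoff in Theorem 3 is therefore sharp for $d\ge m$.

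**Corollary 1.** *Let $m\ge C$ be odd, $1/m\le\alpha\le1/4$, $S=3$, $\kappa\ge C_0$ and $\max\{m,\log n\}\le d\le c\,nm/\kappa^2$. Let $\mathcal W$ be the ball of radius $V/(\kappa\lambda)$ around $w^*$, and put*
$$\mathcal E=\frac{V}{\lambda\sqrt n}\Big(\alpha+\frac1{\sqrt m}+\frac1{\sqrt n}+\frac{\kappa^2d}{nm}\Big).$$
*For every problem and attack, median gradient descent has $\limsup_t\|w^t-w^*\|\le C\mathcal E$ with probability at least $0.9$. For some problem and attack, it has $\liminf_t\|w^t-w^*\|\ge c\mathcal E$ with probability at least $c$.*

We prove both statements in Appendix E.

### 5.3 Comparisons

The table lists errors in units of $V/(\lambda\sqrt n)$, for bounded $S$ and $\alpha\le1/8$. Logarithms are omitted in the first row.

| Rule and source | Error | Requirement |
|---|---|---|
| Median, Yin et al. | $\alpha+\sqrt{d/m}+n^{-1/2}$ | $m\gtrsim d$ |
| Median, Allouah et al. | $1$ | slowly growing dissimilarity |
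| Median, Theorem 3 | $\alpha+m^{-1/2}+n^{-1/2}+\frac{\kappa^2(m+d)}{nm}$ | $nm\gtrsim\kappa^2(m+d)$ |
| Trimmed mean ($\beta=\frac14$), Theorem 3 | $\alpha+m^{-1/2}+n^{-1/2}$ | $nm\gtrsim\kappa^2(m+d)$ |

For $n\gtrsim m$, the last row matches the one-dimensional lower bound of Yin et al., so it is optimal with no dimension factor. When also $\kappa$ is constant, the median is optimal for $d\lesssim n\sqrt m$ and suboptimal for $d\gg n\sqrt m$.

## 6 Conclusions

A single Byzantine machine can exploit data reuse. For correlated Gaussian features, the quadratic sample requirement suggested by the covering argument is real. For well-conditioned losses, most of the covering factor can be removed, and Corollary 1 identifies what remains.

We have not optimized the condition $K\ge Cm^8$. Theorems 1 and 2 are stated for $w^0=w^*$ and leave a gap of $\log m$. Unlike the attack in Theorem 1, the attack in Theorem 4 uses exhaustive search.

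# Appendix

## A Properties of Trimming

Let $y\in\mathbb R^h$ list the normal values in one coordinate, with order statistics $y_{(1)}\le\dots\le y_{(h)}$. Define
$$T^+(y)=\frac1q\sum_{j=b+1}^{b+q}y_{(j)},\qquad T^-(y)=\frac1q\sum_{j=b+1}^{b+q}y_{(j-B)}=-T^+(-y),$$
and put $T=(T^++T^-)/2$ and $G=(T^+-T^-)/2\ge0$.

The master outputs $T^+(y)$ if all Byzantine values lie above the normal ones, and $T^-(y)$ if all lie below. By monotonicity, the output is always $T(y)+\omega G(y)$ for some $\omega\in[-1,1]$. Thus $G$ measures the attacker's freedom.

Put $b'=b-B+\min\{B,q\}$. Then $b'\le b$ and $2b'\le h$.

**Lemma 1.**

*(a) The maps $T^\pm$ commute with translations and positive scalings, and*
$$|T^\pm(y)-T^\pm(y')|\le\min\{\|y-y'\|_\infty,\ \|y-y'\|/\sqrt q\}.$$

*(b) If $b'$ entries of $y$ are at least $t$ and $b'$ others are at most $-t$, then $G(y)\ge\alpha t$.*

*(c) If $B\ge1$ and $q\ge m/2$, then $G(y)\le4\alpha\|y\|/\sqrt b$.*

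*(d) If $\alpha\le1/8$, then $|T^\pm(y)|\le3\|y\|/\sqrt m$.*

*Proof.* Part (a) holds because sorting is nonexpansive in $\ell_2$ and in $\ell_\infty$. Cancelling common terms gives
$$2qG(y)=\sum_{i=b-B+1}^{b'}\big(y_{(h+1-i)}-y_{(i)}\big).$$
The sum has $\min\{B,q\}\ge\alpha q$ terms, which gives (b) for $t\ge0$. The case $t<0$ is trivial. The $i$-th term is at most $2\|y\|/\sqrt i$, and $\sum_{i=b-B+1}^bi^{-1/2}\le2B/\sqrt b$. This gives (c).

Part (d) follows from (a) if $q\ge m/2$. Otherwise $b-B>m/8$. Each order statistic used then has at least $m/8$ entries on either side, so its absolute value is at most $\sqrt{8/m}\,\|y\|$. ∎

**Lemma 2.** *Let $B\ge1$, $p\sim N(0,I_h)$ and $\bar G(a)=\mathbb EG(a+p)$.*

*(a) For every $a\in\mathbb R^h$, $\bar G(a)\ge\alpha/4$.*

*(b) If $\alpha\le1/8$ and $\|a\|\le5\sqrt m$, then $\mathbb EG(a+p)^2\le C\alpha^2m/b$.*

*Proof.* Let $y=a+p$. Then $2qG(y)$ is a sum of $qB$ spacings $\Delta_j=y_{(j+1)}-y_{(j)}$, counted with multiplicity.

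(a) If $\Delta_j\le t$, some $y_i$ lies at most $t$ above the $j$-th smallest of the other entries. Hence $\mathbb P(\Delta_j\le t)\le ht$, and $\mathbb E\Delta_j\ge1/(2h)$.

(b) For $q\ge m/2$, use Lemma 1(c). Otherwise every spacing involved has $j>m/8$ and $h-j>m/8$. By Minkowski's inequality, it suffices to show $\mathbb E\Delta_j^2\le C/m^2$.

The event $\|p\|>2\sqrt m$ has probability at most $e^{-m/2}$ and contributes at most $Cme^{-m/4}$. Outside it, both endpoints of the spacing lie in $[-20,20]$.

Now condition only on the indices and values of the $j$ smallest entries. The other entries are independent Gaussians conditioned to exceed $y_{(j)}$, and at least $m/16$ of them have $|a_i|\le20$. If $y_{(j)}\ge-20$, each of these has conditional density at least $c$ on $(y_{(j)},20]$. So the probability that $\Delta_j>t$ with both endpoints in $[-20,20]$ is at most $e^{-cmt}$. Integrating proves the claim. ∎

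## B Proofs of Theorems 1 and 2

### B.1 Reduction to $h$ Variables

Take $w^*=0$ and $\sigma=1$, and write the residual as $x^\top w+\xi$ with $\xi\sim N(0,1)$. Since $n^*\ge Kd/m^3$, both theorems have $n\ge d\ge K/2$.

Write $x=\gamma x_0\mathbf 1+\tilde x$ with $(x_0,\tilde x)\sim N(0,I_{d+1})$. An attacker who sees $x$ obtains such a decomposition by drawing $x_0\sim N(\gamma\mathbf 1^\top x/K,1/K)$.

On machine $i$, stack these variables into $x_0,\xi\in\mathbb R^n$ and $\tilde X\in\mathbb R^{n\times d}$. Let $\xi^\perp$ be the part of $\xi$ orthogonal to $x_0$, and set
$$\theta_i=\frac{x_0^\top\xi}{\|x_0\|},\qquad u_i=\frac{\tilde X^\top x_0}{\|x_0\|},\qquad p_i=\frac{\tilde X^\top\xi^\perp}{\|\xi^\perp\|}.$$
All entries of these variables are independent standard Gaussians. Let $U$ have rows $u_i^\top$, and let $p^k=(p_{ik})_{i\in[h]}$.

Fix $s\in\{-1,0,1\}^h$ with $b'$ entries equal to $1$ and $b'$ equal to $-1$. The attack vector is
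$$\varsigma=\operatorname{sign}(U^\top s).$$
It satisfies $\mathbb E[u_{jk}\varsigma_k]=s_j\mu$, where $\mu=(\pi b')^{-1/2}$.

Let $P$ be the projection onto $\mathbf 1^\perp$. For an iterate $w$ with aggregate $g$, define
$$v=Pw,\qquad z=\gamma Uv,\qquad a=z+\gamma\theta,\qquad r=\sqrt n\,(g-\Sigma w).$$
Since $I-\eta\Sigma=(1-\eta)P$, the next iterate satisfies
$$v^+=(1-\eta)v-\frac{\eta}{\sqrt n}Pr,\qquad z^+=(1-\eta)z-\frac{\eta\gamma}{\sqrt n}UPr,\qquad\|w^+-v^+\|_\Sigma\le\frac{\|r\|}{\sqrt{Kn}}.\tag{1}$$

Put $\ell=C_1\sqrt{\log m}$, with $C_1$ a large absolute constant. In particular, $\ell\ge1$ and $\mathbb E\|p^k\|_\infty^2\le\ell^2/1000$.

**Lemma 3.** *With probability at least $0.95$, the following hold.*

*(a) We have $\|U\|\le2\sqrt d$, $\|\theta\|_\infty\le\ell$, $\|\theta\|\le4\sqrt m$ and $\sum_k\|p^k\|_\infty^2\le d\ell^2$. For all $i$, $\|p_i\|\le2\sqrt d$ and $\|(I-P)u_i\|\le\ell$.*

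*(b) For every $w$ and all Byzantine messages,*
$$r_k=(T+\omega_kG)(a+p^k)+e_k,\qquad\|e\|\le C\ell\sqrt{md}\,\big(\|w\|_\Sigma+\ell/\sqrt n\big),$$
*where $\omega_k\in[-1,1]$. Under the attack of Theorem 1, $\omega=-\varsigma$.*

*(c) For all $a\in\mathbb R^h$ and $j\in[h]$,*
$$\Big|\frac1d\sum_ku_{jk}T(a+p^k)\Big|+\Big|\frac1d\sum_ku_{jk}\varsigma_kG(a+p^k)-s_j\mu\bar G(a)\Big|\le\frac{Cm^{3/2}}{\sqrt d}\big(\|a\|_\infty+\ell\big).$$

*Proof.* (a) These follow from Gaussian tail bounds and Markov's inequality.

(b) On machine $i$, put $\rho=\|x_0\|/\sqrt n$, $\nu=\|\xi^\perp\|/\sqrt n$ and $\hat S=\tilde X^\top\tilde X/n$. We have $\|\hat S-I\|\le C\sqrt{d/n}$ with probability at least $1-2e^{-d}$ (Vershynin, 2018). By Bernstein's inequality, $|\rho^2-1|,|\nu^2-1|\le\ell/\sqrt n$ on all machines with probability at least $0.99$.

Let $w_\circ=\gamma\mathbf 1^\top w$, so that $w_\circ^2+\|w\|^2=\|w\|_\Sigma^2$. Expanding $\nabla F_i=\frac1n(\gamma\mathbf 1x_0^\top+\tilde X^\top)(x_0w_\circ+\tilde Xw+\xi)$ gives
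$$\sqrt n(\nabla F_i-\Sigma w)=\gamma\big[\sqrt n(\rho^2-1)w_\circ+\rho u_i^\top w+\rho\theta_i\big]\mathbf 1+\nu p_i+\Big(\rho w_\circ+\frac{\theta_i}{\sqrt n}\Big)u_i+\sqrt n(\hat S-I)w .$$
Use (a), the bounds above, $n\ge d$ and $|u_i^\top(w-v)|\le\ell\|w\|$. The right side then differs from $a_i\mathbf 1+p_i$ by a vector of norm at most $C\ell\sqrt d(\|w\|_\Sigma+\ell/\sqrt n)$. The map $T+\omega_kG$ is a convex combination of $T^\pm$, so it is $1$-Lipschitz. Summing squares over coordinates and machines gives (b).

(c) Divide by $\|a\|_\infty+\ell$ and use homogeneity. Each term becomes a centered empirical process over the $d$ i.i.d. columns. The indexing functions are $u_jT(a'+tp/\ell)$ and $u_j\varsigma G(a'+tp/\ell)$, with $(a',t)\in[-1,1]^h\times[0,1]$.

These functions vanish at $(a',t)=0$. They are Lipschitz in $(a',t)$ for the sup norm, with constant $|u_j|(1+\|p\|_\infty/\ell)$, whose $L^2$ norm is at most $2$. Symmetrization and Dudley's entropy bound show that each supremum has expectation at most $C\sqrt{m/d}$. Sum over $j$ and apply Markov's inequality. ∎

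### B.2 Proof of Theorem 1

Work on the event of Lemma 3. Put $M=303\,\ell m^{3/2}$. We show by induction that each iterate has a *polarization* $\tau\ge0$ such that, with $\Lambda=\tau+\ell$,
$$\|z-\tau s\|_\infty\le\frac\tau2,\qquad\|v\|\le\frac{M\tau}{\sqrt K},\qquad\|w-v\|_\Sigma\le\frac{3\Lambda}{\sqrt K}.\tag{2}$$
Initially (2) holds with $\tau=0$. Assume it for the current iterate.

*Size of the aggregate.* We have $\|a\|_\infty+\ell\le2\Lambda$. Lemma 3(a,b) and $K\ge Cm^8$ give
$$\|e\|\le\frac{Cm^2\ell^2}{\sqrt K}\Lambda\sqrt d,\qquad\|r\|\le\sqrt d\,(\|a\|_\infty+\ell)+\|e\|\le3\Lambda\sqrt d .$$

*The attacker's freedom.* Whenever $s_i\ne0$, we have $s_ia_i\ge\tau/2-\ell$. Lemma 1(b) then gives $\bar G(a)\ge\alpha(\tau/2-2\ell)$. Use this for $\tau>9\ell$ and Lemma 2(a) otherwise. In both cases,
$$\bar G(a)\ge\frac{\alpha\Lambda}{40\ell}.\tag{3}$$
In particular, $\mu\bar G(a)\ge c\Lambda/(m^{3/2}\ell)$.

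*Drift of $z$.* By Lemma 3 with $\omega=-\varsigma$, for every $j$,
$$\Big|-\frac1du_j^\top Pr-s_j\mu\bar G(a)\Big|\le\frac{Cm^{3/2}\Lambda}{\sqrt d}+\frac{2\|e\|}{\sqrt d}+\frac{\ell\|r\|}{d}\le\frac{Cm^2\ell^2}{\sqrt K}\Lambda\le\frac12\mu\bar G(a).\tag{4}$$
The last step uses $K\ge Cm^7\ell^6$, which follows from $K\ge Cm^8$ after enlarging $C$.

Define
$$\delta=\frac{\gamma d}{\sqrt n}\mu\bar G(a),\qquad\tau^+=(1-\eta)\tau+\eta\delta .$$
By (1) and (4), the first inequality of (2) holds for $\tau^+$. By (3) and $\gamma d\ge\sqrt{Kd/2}$,
$$\delta\ge\frac{\Lambda}{101\,\ell}\sqrt{\frac{n^*}{n}}.\tag{5}$$
The hypothesis on $n$ gives $\delta\ge2\Lambda$, and hence $\Lambda^+\ge(1+\eta)\Lambda$.

*The remaining inequalities.* By (5) and $n^*\ge Kd/m^3$,
$$\|r\|/\sqrt n\le3\Lambda\sqrt{d/n}\le M\delta/\sqrt K .$$
So (1) preserves the second inequality of (2). It preserves the third because $n\ge d$ and $\Lambda^+\ge\Lambda$. This completes the induction.

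Therefore $\tau_t\ge\ell((1+\eta)^t-1)$. For any $j$ with $s_j\ne0$,
$$\tau_t/2\le|z_j|\le2\gamma\sqrt d\,\|w^t\|\le2\sqrt K\,\|w^t\|.$$
This proves the theorem. ∎

### B.3 Proof of Theorem 2

Let $\Psi(a)=\big(\frac1d\sum_kG(a+p^k)^2\big)^{1/2}$. It is $1$-Lipschitz in $a$ for the sup norm, and $d^{-1/2}$-Lipschitz in the Gaussian array $(p_{ik})$. The ball $\|a\|\le5\sqrt m$ has a sup-norm $1/m$-net of size $e^{Cm\log m}$. By Lemma 2(b) and Gaussian concentration, with probability at least $0.99$,
$$\sup_{\|a\|\le5\sqrt m}\Psi(a)\le C\alpha\sqrt{\frac mb}+\frac1m+C\sqrt{\frac{m\log m}{d}}\le C\alpha\sqrt{\frac mb}.\tag{6}$$

On this event and that of Lemma 3, we show by induction that
$$\|z\|\le\sqrt m,\qquad\|v\|\le22\sqrt{d/n},\qquad\|w-v\|_\Sigma\le22\sqrt{d/n}.\tag{7}$$
Assume (7). Then $\|a\|\le5\sqrt m$. Since $n\ge Kd/m^3$, Lemma 3(b) gives
$$\|e\|\le C\ell m^2\sqrt{d/K}\le\sqrt d/m .$$
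By Lemma 1(d),
$$\|r\|\le\frac3{\sqrt m}\big(5\sqrt{md}+2\sqrt{md}\big)+\|e\|\le22\sqrt d .$$
So (1) preserves the last two inequalities of (7).

Next, Lemma 3 and (6) give, for every $\omega$,
$$\frac1d\|UPr\|\le\frac{Cm^{5/2}}{\sqrt d}+2\Psi(a)+\frac{2\|e\|}{\sqrt d}+\frac{\ell\sqrt m\,\|r\|}{d}\le C\alpha\sqrt{\frac mb}.$$
Hence $\|z^+\|\le(1-\eta)\sqrt m+C\eta\sqrt{m\,n^*/n}\le\sqrt m$. This completes the induction, and (7) implies the theorem. ∎

## C Proof of Proposition 1

Again take $w^*=0$ and $\sigma=1$. Let $J=[\gamma\mathbf 1,\ I]$, with columns indexed by $0,\dots,d$. Then $\Sigma=JJ^\top$ and $\eta\|J\|^2=1$. If $g=J(J^\top w+\zeta)$ for some $\zeta$, then
$$\|w^+\|^2\le\|w\|^2-2\eta\langle J^\top w,J^\top w+\zeta\rangle+\eta\|J^\top w+\zeta\|^2=\|w\|^2-\eta\|w\|_\Sigma^2+\eta\|\zeta\|^2 .$$
A bound $\|\zeta\|^2\le\varepsilon(\|w\|_\Sigma^2+1)$ with $\varepsilon\le1/2$ therefore yields $\|w^+\|^2\le(1-\eta/2)\|w\|^2+\eta\varepsilon$. It remains to establish such a bound in each case.

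(a) We have $\nabla F_i=J(J^\top w+\zeta_i)$, where concentration of the sample covariance of $(x_0,\tilde x,\xi)$ gives
$$\|\zeta_i\|^2\le\frac{Cd}n(\|w\|_\Sigma^2+1)\qquad\text{for all $w$ and $i$}.$$
The $k$-th coordinate of $g-\Sigma w$ is $T((\gamma\zeta_{i0}+\zeta_{ik})_i)$. By Lemma 1(a), it differs from $\gamma T((\zeta_{i0})_i)$ by at most $\|(\zeta_{ik})_i\|$. So $g$ has the required form with $\|\zeta\|^2\le\sum_i\|\zeta_i\|^2$. Take $\varepsilon=Cmd/n$.

(b) Take $\zeta=(0,g-\Sigma w)$. By Lemma 1(d), $\|\zeta\|^2\le\frac9m\sum_i\|\nabla F_i-\Sigma w\|^2$. Given $w$, each summand has mean at most
$$\frac1n\mathbb E\big[\|x\|^2(x^\top w+\xi)^2\big]\le\frac3n\operatorname{tr}(\Sigma)\,(\|w\|_\Sigma^2+1).$$
Since $\operatorname{tr}\Sigma\le2d$, the bound holds in conditional expectation with $\varepsilon=54d/n$. ∎

## D Proof of Theorem 3

Write
$$\nabla F_i(w)=\nabla F(w)+\nabla F_i(w^*)+\delta_i(w),$$
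and let $\|\delta(w)\|^2=\sum_i\|\delta_i(w)\|^2$. We control the noise at $w^*$ and the increments $\delta_i$ separately. Only the increments need a net.

**Lemma 4.** *For each $r>0$, with probability at least $1-e^{-(m+d)}$, we have $\|\delta(w)\|\le20\lambda\sqrt N\,r$ whenever $\|w-w^*\|\le r$.*

*Proof.* Fix $w,w'$ and put $\rho=L\|w-w'\|/\sqrt n$. The vector $\delta_i(w)-\delta_i(w')$ is a centered average of $n$ i.i.d. vectors of norm at most $L\|w-w'\|$. Its norm has mean at most $\rho$. By the bounded difference inequality, its squared norm exceeds $\rho^2(2+4t)$ with probability at most $e^{-t}$. A Chernoff bound over the independent machines gives
$$\mathbb P\big(\|\delta(w)-\delta(w')\|^2>8\rho^2(m+t)\big)\le e^{-t}.$$

For $j\ge1$, take a $2^{-j}r$-net of the ball with at most $(3\cdot2^j)^d$ points. Let $\{w^*\}$ be the net at level $0$. Link each point to a nearest point of the previous net, and apply the last bound to each level-$j$ link with $t=4j(m+d)$. The total failure probability is at most $e^{-(m+d)}$. Since $\delta$ is continuous and $\delta(w^*)=0$, summing along links gives
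$$\|\delta(w)\|\le Lr\sqrt{\frac{m+d}n}\,\sum_{j\ge1}2^{1-j}\sqrt{40j}\le20\lambda\sqrt N\,r .\qquad∎$$

Let $x^k=(\partial_kF_i(w^*))_{i\in[h]}$, and let $s_k^2$ be the variance of its entries. Then $\sum_ks_k^2\le V^2/n$. Put
$$\varphi_j=\Phi^{-1}\Big(\frac j{h+1}\Big),\qquad R_k=\max_{\epsilon m/2\le j\le h+1-\epsilon m/2}\big|x^k_{(j)}/s_k-\varphi_j\big|,$$
with $R_k=0$ if $s_k=0$. In this range of $j$, we have $|\varphi_j|\le C$, and consecutive values differ by at most $C/m$.

**Lemma 5.** *With probability at least $1-e^{-p}$,*
$$\Big(\sum_ks_k^2R_k^2\Big)^{1/2}\le\frac{CV}{\sqrt n}\Big(\sqrt{\frac pm}+\frac S{\sqrt n}\Big).$$

*Proof.* Let $\Delta_k$ be the sup distance between $\Phi$ and the empirical distribution function of $x^k/s_k$. By the Berry–Esseen theorem, the distribution function of one entry is within $S/\sqrt n$ of $\Phi$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical one deviates from it by more than $t$ with probability at most $2e^{-2ht^2}$. Hence
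$$\|\Delta_k\|_{L^p}\le C\big(\sqrt{p/m}+S/\sqrt n\big).$$

Since $|\Phi(x^k_{(j)}/s_k)-j/(h+1)|\le\Delta_k$, we have $\min\{R_k,t_0\}\le C\Delta_k$ for any constant $t_0$. Choose $t_0$ large. For $t\ge t_0$, the event $R_k>t$ forces at least $\epsilon m/2$ entries of $x^k/s_k$ to exceed $t/2$ in absolute value. By Chebyshev's inequality,
$$\mathbb P(R_k>t)\le2^m(4/t^2)^{\epsilon m/2}\le\big(t_0/(et)\big)^{\epsilon m}.$$
For $p\le\epsilon m/2$, this tail adds at most $t_0e^{-\epsilon m/p}\le C\sqrt{p/m}$ to $\|R_k\|_{L^p}$. Minkowski's inequality in $L^{p/2}$ and Markov's inequality finish the proof. ∎

We now prove the theorem. Fix an integer $0\le l\le\epsilon m/2$. For any $x,y\in\mathbb R^h$, at most $l$ entries of $y$ exceed $\|y\|/\sqrt{l+1}$. Hence
$$(x+y)_{(j)}\le x_{(j+l)}+\|y\|/\sqrt{l+1}.$$
Together with Lemma 1(a), this gives
$$T^+(x+y)\le\frac1q\sum_{j=b+1}^{b+q}x_{(j+l)}+\frac{\|y\|}{\sqrt{\max\{q,l+1\}}}.$$

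Since $b-B\ge\epsilon m$, all ranks $j+l$ and $j-B-l$ lie in the range defining $R_k$. Using $\varphi_{h+1-j}=-\varphi_j$,
$$\frac1q\sum_{j=b+1}^{b+q}\varphi_{j+l}=\frac1{2q}\sum_{j=b+1}^{b+q}(\varphi_{j+l}-\varphi_{j-B-l})\le C\Big(\alpha+\frac lm\Big).$$
Apply these bounds with $x=x^k$ and $y=(\delta_{ik}(w))_i$, and argue symmetrically for $T^-$. Summing squares over $k$ and using Lemma 5, we obtain for all $w$ and all Byzantine messages
$$\|g-\nabla F(w)\|\le\Delta+\frac{\|\delta(w)\|}{\sqrt{\max\{q,l+1\}}},\qquad\Delta:=\frac{CV}{\sqrt n}\Big(\alpha+\frac lm+\sqrt{\frac pm}+\frac S{\sqrt n}\Big).$$

Put $r_0=V/(\lambda\sqrt{nm})$. Apply Lemma 4 at the radii $2^ir_0$ for $0\le i\le\lceil\log_2^+(D/r_0)\rceil$. On $\mathcal W$ this gives
$$\|\delta(w)\|\le40\lambda\sqrt N\max\{\|w-w^*\|,r_0\}.$$
Choose $l=0$ if $q\ge6400N$, and $l=\lfloor6400N\rfloor$ otherwise. Then
$$\|g-\nabla F(w)\|\le\Delta+\frac\lambda2\big(\|w-w^*\|+r_0\big).$$

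The exact gradient step contracts by the factor $1-\lambda/L_F$, and projection is nonexpansive. Therefore
$$\|w^{t+1}-w^*\|\le\Big(1-\frac\lambda{2L_F}\Big)\|w^t-w^*\|+\frac{\Delta+\lambda r_0/2}{L_F}.$$
Iterating proves the theorem. ∎

## E Proofs of Theorem 4 and Corollary 1

### E.1 Proof of Theorem 4

Surplus Byzantine machines can imitate normal ones, so assume $B=q$ and $h=2b$. By scaling, assume $\lambda=1$. Assume also that $4$ divides $d$. Any leftover coordinates receive the loss $w_k^2/2$ and remain zero.

**The loss.** Split the coordinates into two equal blocks. For a constant $H\ge1$ fixed below, let
$$a=(3,\dots,3,1,\dots,1)/\sqrt d,\qquad a'=H\,(1,\dots,1,3,\dots,3)/\sqrt d .$$
Let $P$ be the projection onto $\{a,a'\}^\perp$, and put $y(w)=(\langle a',w\rangle,Pw)\in\mathbb R^{1+d}$. Define
$$F(w)=\tfrac12\langle a,w\rangle^2+\tfrac12\|y(w)\|^2 .$$
Then $w^*=0$, and the Hessian of $F$ lies between $I$ and $8H^2I$.

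Consider the vectors in $\{\pm d^{-1/2}\}^d$ whose coordinates form consecutive opposite pairs. They lie in the range of $P$. By Hoeffding's inequality and greedy selection, they contain a set $\mathcal C$ of at least $e^{d/16}$ vectors with pairwise inner products at most $1/2$.

Fix a smooth function $\chi$ that vanishes on $(-\infty,0.9]$ and has $\chi(1)=1$. For $u\in\mathcal C$, let
$$\psi_u(y)=y_0\,\|y\|\,\chi\big(\langle(0,u),y\rangle/\|y\|\big),\qquad\psi_u(0)=0 .$$
These functions are $2$-homogeneous, and their supports meet only at the origin. Away from the origin, their Hessians are bounded by an absolute constant $C_\chi\ge1$. Hence every signed sum of them is $C_\chi$-smooth. For $t\ge0$, we have $\nabla\psi_u(0,tu)=(t,0)$.

A sample consists of $\zeta\sim N(0,V^2/5)$ and independent uniform signs $(r_u)_{u\in\mathcal C}$. Take $H=2C_\chi$, and for $\Gamma\ge1$ set
$$f(w;Z)=F(w)+\zeta\langle a,w\rangle+\frac\Gamma H\sum_{u\in\mathcal C}r_u\psi_u(y(w)).$$
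This loss is $C_0\Gamma$-smooth for an absolute constant $C_0$, and we choose $\Gamma=\kappa/C_0$. If $\Gamma=1$, then $f-F/2$ is convex. Since $\nabla f(0;Z)=\zeta a$ and $\|a\|^2=5$, Assumption 2 holds with $S=2$.

**A polarizing direction.** Let $\bar\zeta_i$ and $\bar r_{i,u}$ denote averages on machine $i$, and let $\sigma_n=V/\sqrt{5n}$. Let $\theta$ be the midpoint of the two central values of $\bar\zeta_1,\dots,\bar\zeta_h$. Put
$$s_i=\operatorname{sign}(\bar\zeta_i-\theta),\qquad\Delta_i=|\bar\zeta_i-\theta|>0,\qquad Y_{i,u}=\Gamma s_i\bar r_{i,u}.$$

Let $w_\theta$ be the point with $\langle a,w_\theta\rangle=-\theta$ and $y(w_\theta)=0$. For $t\ge0$,
$$\nabla F_i(w_\theta+tu)=(\bar\zeta_i-\theta)a+tu+\frac\Gamma Ht\,\bar r_{i,u}\,a' .$$
Therefore, for every coordinate $k$,
$$\sqrt d\,s_i\,\partial_kF_i(w_\theta+tu)\ge\Delta_i-t+t\min\{Y_{i,u},3Y_{i,u}\}.\tag{8}$$

Put $t_*=c\,\sigma_n\Gamma^2d/(nm)$. Call $u$ *good* if every $i$ satisfies $Y_{i,u}\ge1$ or $\Delta_i>t_*(1+3|Y_{i,u}|)$. For a good $u$, the right side of (8) is positive for all $t\in[0,t_*]$.

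Condition on the $\bar\zeta_i$, and let $\pi_i$ be the probability that machine $i$ satisfies its requirement. An average of $n$ uniform signs is at least $x\in[0,1]$ with probability at least $e^{-C(1+nx^2)}$ (Montgomery-Smith, 1990). Since $n\ge\Gamma^2$,
$$\pi_i\ge\mathbb P(Y_{i,u}\ge1)\ge e^{-Cn/\Gamma^2}.$$
When $\Delta_i>t_*$, Hoeffding's inequality also gives $1-\pi_i\le2e^{-(\Delta_i/t_*-1)^2/18}$. Use the first bound when $\Delta_i/t_*$ is below a large constant, and the second otherwise. This yields
$$-\log\pi_i\le\frac{Cn}{\Gamma^2}e^{-\Delta_i/t_*}.$$

Let $\theta_{-i}$ be the median of the other $h-1$ averages. It is independent of $\bar\zeta_i$, and $\Delta_i\ge|\bar\zeta_i-\theta_{-i}|/2$. Integrating against the density of $\bar\zeta_i$ gives $\mathbb Ee^{-\Delta_i/t_*}\le2t_*/\sigma_n$.

For $c$ small, Markov's inequality now gives $\prod_i\pi_i\ge e^{-d/32}$ with probability at least $0.99$. Given the $\bar\zeta_i$, different vectors $u$ are good independently. So the probability that none is good is at most $0.01+\exp(-e^{d/32})$.

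If $\kappa^2d\ge Cnm$, the event that $Y_{i,u}\ge1$ for all $i$ itself has probability at least $e^{-d/32}$. The same argument then gives a $u$ for which (8) is positive for all $t\ge0$. In that case we take $t_*=\infty$.

**The attack.** We have $\|w_\theta\|^2\le\theta^2\le\frac2h\sum_i\bar\zeta_i^2$. So with probability at least $0.99$, $\|w_\theta\|\le15\sigma_n<R$, where the last step uses $n\ge C\kappa^2$.

While $Pw=0$, the normal gradients are $\nabla F(w)+\bar\zeta_ia$. The Byzantine machines send $\nabla F(w)+\theta a$. In every coordinate, this value has $b$ normal values on each side, so it is the master's output. The iterates keep $Pw=0$ and follow projected gradient descent on $F+\theta\langle a,\cdot\rangle$. They therefore converge to its minimizer $w_\theta$.

Now consider the compact segment $\{w_\theta+tu:0\le t\le t_*\}\cap\mathcal W$. By (8) and continuity, there is a margin $\mu_0>0$ with the following property. Near the segment, every coordinate has $b$ normal values above $\mu_0$ and $b$ below $-\mu_0$. There, any common Byzantine message of sup norm at most $\mu_0$ is the master's output.

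The Byzantine machines can thus land on $w_\theta$, move along the segment in finitely many steps, and stay at its end by sending $0$. Since $u\perp w_\theta$, that endpoint has norm at least $\min\{t_*,R\}$. ∎

### E.2 Proof of Corollary 1

The upper bound is Theorem 3 with $p=3$ and $\epsilon=1/8$. For the lower bound, it suffices to attain each term of $\mathcal E$ separately. The hypotheses imply $n\ge C\kappa^2$, so the radius of $\mathcal W$ exceeds $\mathcal E$. Theorem 4 gives the last term.

For the other terms, take $f=\frac\lambda2\|w\|^2-\zeta w_1$.

Let $\zeta\sim N(0,V^2)$, and let the Byzantine machines send very negative first coordinates. Up to projection onto $\mathcal W$, $\lambda w_1^t$ converges to the $(b+1)$-th order statistic of the $h$ local means. Its quantile level has law $\mathrm{Beta}(b+1,b+1-B)$, which exceeds $\frac12+c(\alpha+m^{-1/2})$ with probability at least $c$. This gives the first two terms.

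Finally, let $\zeta/V$ be a centered standard exponential variable, whose absolute third moment is $12/e-2<3$. Let all machines behave normally. The median of the $\mathrm{Gamma}(n,1)$ law is at most $n-1+\log2$ (Choi, 1994). With probability at least $1/2$, the median of the local means is therefore at most $-0.3V/n$. This gives the third term. ∎
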